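# Estimating the Number of Frequent Itemsets with the Best Possible Sketch Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sketch matrix estimator of Jin, McCallen, Breitbart, Fuhry and Wang predicts the number $Z(\alpha)$ of frequent itemsets from the block densities of a bi-clustering. We determine how much of $Z(\alpha)$ it can recover when the bi-clustering is chosen optimally. At support $\alpha$ itself, no fixed power of $Z(\alpha)$ can be guaranteed, even by sketches with more cells than there are frequent itemsets. At the slightly lower support $\alpha^{1+\epsilon}$, a $2\times2$ sketch always recovers a fixed power. When the frequent itemsets are numerous relative to their length and to the number of items, the optimal exponent is exactly $1/\ln(1+1/\epsilon)$, for the small and the large sketches alike. We also bound the amount by which a sketch can overestimate.

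## 1. INTRODUCTION

Consider a database of $N$ transactions over a set $I$ of $n$ items. The support $f(X)$ of an itemset $X\subseteq I$ is the fraction of transactions containing it. Let $Z(\alpha)$ be the number of itemsets with $f(X)\ge\alpha$, including the empty set, and let $K(\alpha)$ be their largest size.

Knowing $Z(\alpha)$ in advance helps to choose a support level and to predict the cost of mining, but it is hard to compute [7] and to approximate [2]. Jin et al. [10] proposed to estimate it from a *sketch matrix*. They partition the transactions and the items into groups, record the density of ones in each block, and treat the entries as independent. They search for the partition heuristically. In their experiments the estimate is usually too low, and it improves as the partition is refined.

A poor estimate could be the fault of the search or of the synopsis itself. To separate the two, we ask: *does every database have a small sketch matrix that accounts for its frequent itemsets?*

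Since the counts can be exponential, we compare their logarithms. We also allow the estimator to run at a support $\beta\le\alpha$. The answer is governed by

$$\Lambda=\ln\frac{\ln(1/\beta)}{\ln(\alpha/\beta)},\qquad 0<\beta<\alpha<1.$$

Thus $\Lambda=\ln(1+1/\epsilon)$ for $\beta=\alpha^{1+\epsilon}$. We put $\Lambda=\infty$ for $\beta=\alpha$.

Call a sequence of databases *diffuse at $\alpha$* if $K(\alpha)+\ln n=o(\ln Z(\alpha))$. The subsets of a longest frequent itemset give the obvious bound $Z(\alpha)\ge2^{K(\alpha)}$, and on a diffuse sequence this accounts for only $Z(\alpha)^{o(1)}$ itemsets. Our results are the following.

**One Dense Block Suffices:** Every database has a $2\times2$ sketch whose estimate at $\beta$ is at least
$$\frac1{4n}\,Z(\alpha)^{1/(1.21+\sqrt\Lambda)^2}.$$
On diffuse sequences the bound improves to $Z(\alpha)^{1/\Lambda-o(1)}$. Only one of the four blocks is used (Section 3).

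**Limited Overestimation:** The count attributed to this block is close to a true lower bound on $Z(\beta)$. A similar statement holds for every sketch with few item groups, without any independence assumption on the data (Section 4).

**Larger Sketches Do Not Help in the Worst Case:** The exponent $1/\Lambda$ cannot be improved, even with arbitrary item groups and a number of transaction groups superpolynomial in $Z(\alpha)$. Hence no positive exponent is possible at $\beta=\alpha$. On diffuse sequences, exponent one can be guaranteed exactly when $\beta\le\alpha^{e/(e-1)}$ (Section 5).

## 2. SKETCH MATRICES AND TILES

We assume throughout that $\beta N>1$. The inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker are used in their standard forms [3].

A sketch $S$ consists of transaction groups $A_1,\dots,A_s$ of sizes $a_i$, item groups $B_1,\dots,B_t$ of sizes $b_j$, and the density $d_{ij}$ of ones in each block $A_i\times B_j$. The *type* of an itemset $X$ is $(k_1,\dots,k_t)$, where $k_j=|X\cap B_j|$.

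DEFINITION 1. *[10, Theorem 4] The sketch matrix estimator, with the empty set included, is*
$$\hat Z_S(\beta)=\sum_{X\subseteq I}\Pr\Big(\sum_{i=1}^s \mathrm{Bin}\big(a_i,\textstyle\prod_j d_{ij}^{k_j}\big)\ge\beta N\Big),$$
*where the binomial variables are independent.*

The support predicted for $X$ is $f_S(X)=\sum_i(a_i/N)\prod_jd_{ij}^{k_j}$. Let $Z_S(\beta)$ be the number of itemsets with $f_S(X)\ge\beta$.

DEFINITION 2. *A* tile *consists of $a\ge1$ transactions and $b\ge1$ items. Let $p$ be its density of ones. An integer $k\ge0$ is* admissible *if $(a/N)p^k\ge\beta$. The* value *of the tile is the sum of $\binom bk$ over admissible $k$. The largest value of a tile is denoted $V(\beta)$.*

Separating the transactions and items of a tile from the rest gives a sketch with at most $2\times2$ blocks.

LEMMA 1. *(a) The sketch of a tile of largest value satisfies $\hat Z_S(\beta)\ge V(\beta)/4$.*

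*(b) If $\eta>0$ and $N\ge n/\eta^2$, every sketch satisfies $\hat Z_S(\beta)\le Z_S(\beta-\eta)+1$.*

**Proof:** A binomial variable with mean greater than one is at least its mean with probability greater than $1/4$ [6]. For admissible $k$, the mean of $\mathrm{Bin}(a,p^k)$ is at least $\beta N>1$. This proves (a). By Hoeffding's inequality, each itemset with $f_S(X)<\beta-\eta$ contributes at most $e^{-2\eta^2N}\le2^{-n}$. This proves (b). □

## 3. ONE TILE SUFFICES

Fix $0<\beta<\alpha<1$ and write
$$V=V(\beta),\qquad M=\log_2V,\qquad H=\min\{M,\ \ln(nV)\}.$$
We may assume $Z(\alpha)>1$. The tile formed by one frequent item and all transactions then gives $V\ge2$, so $M\ge1$.

### 3.1 Encoding an Itemset by Ranks

We describe a frequent itemset one item at a time, in the manner of Kleitman and Winston [11]. Each item is named by its frequency rank among the transactions containing the previous items. An item of large rank must reduce the support appreciably. Otherwise it would form, together with the items ranked above it, a tile of value greater than $V$.

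LEMMA 2. *There is an injective map assigning to each itemset $X$ with $f(X)\ge\alpha$ a set $\mathrm{code}(X)\subseteq\{1,\dots,n\}$ of size $|X|$, such that*
$$\sum_{b\in\mathrm{code}(X)}\max\{0,\ln(b/M)\}\le\Lambda H.$$

**Proof:** Start with $P_0=\emptyset$ and the candidate set $R_0=I$. For $i=1,\dots,|X|$ do the following.

1. Sort $R_{i-1}$ by decreasing $f(P_{i-1}\cup\{y\})$, breaking ties by a fixed order on $I$.
2. Let $y_i$ be the last member of $X$ in this list, and let $b_i$ be its position.
3. Put $P_i=P_{i-1}\cup\{y_i\}$, and let $R_i$ consist of the first $b_i-1$ candidates.

We always have $X\setminus P_i\subseteq R_i$, so the process ends with $P_{|X|}=X$. Put $\mathrm{code}(X)=\{b_1,b_2,\dots\}$. Since $b_1>b_2>\cdots$, the code determines the sequence of positions, and replaying the process recovers $X$.

Let $r_i=\ln(f(P_i)/\beta)$. These numbers are nonincreasing, with $r_0=\ln(1/\beta)$ and $r_i\ge\ln(\alpha/\beta)>0$. Hence $\sum_i\ln(r_{i-1}/r_i)\le\Lambda$, and it suffices to prove
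$$\ln(b_i/M)\le H\ln(r_{i-1}/r_i)\qquad\text{whenever }b_i>M.\tag{1}$$

Write $b=b_i$. As $2^b>V$, there is a largest integer $k$ with $\sum_{l\le k}\binom bl\le V$, and $0\le k<b$. Consider the tile formed by the transactions containing $P_{i-1}$ and the first $b$ candidates. It has
$$a/N=\beta e^{r_{i-1}},\qquad p\ge f(P_i)/f(P_{i-1})=e^{r_i-r_{i-1}}.$$
Its value is at most $V$, so $k+1$ is not admissible. Therefore $r_{i-1}+(k+1)(r_i-r_{i-1})<0$, that is, $(k+1)r_i<kr_{i-1}$. It follows that $k\ge1$ and
$$\ln\frac{r_{i-1}}{r_i}>\ln\Big(1+\frac1k\Big)\ge\max\Big\{\frac{\ln2}{k},\ \frac1{k+1}\Big\}.\tag{2}$$

The definition of $k$ gives $2^k\le V$ and $(b/k)^k\le V$. Thus $k\le M$ and $k\ln(b/M)\le\ln V$. Since also $b/M\le n$,
$$\ln\frac bM\le\min\Big\{\frac{M\ln2}{k},\ \frac{\ln(nV)}{k+1}\Big\}.$$
Together with (2), this proves (1). □

### 3.2 Counting the Codes

THEOREM 1. *For every database and every $0<\tau\le1$,*
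$$\ln Z(\alpha)\le\big(\sqrt{\Lambda H}+\sqrt{\tau M}\big)^2+K(\alpha)\ln(1/\tau).$$

**Proof:** For $\delta>0$, give the integer $b$ the weight $\tau\min\{1,(M/b)^{1+\delta}\}$. Give a set of integers the product of the weights of its members. By Lemma 2, every code has weight at least $\tau^{K(\alpha)}e^{-(1+\delta)\Lambda H}$. The total weight of all subsets of $\{1,\dots,n\}$ is at most
$$\exp\Big(\tau\int_0^\infty\min\{1,(M/x)^{1+\delta}\}\,dx\Big)=e^{(1+1/\delta)\tau M}.$$
Consequently
$$\ln Z(\alpha)\le(1+\delta)\Lambda H+(1+1/\delta)\tau M+K(\alpha)\ln(1/\tau).$$
Take $\delta=\sqrt{\tau M/(\Lambda H)}$. □

COROLLARY 1. *Every database satisfies*
$$V(\beta)\ge Z(\alpha)^{(\ln2)/(1+\sqrt\Lambda)^2}\qquad\text{and}\qquad nV(\beta)\ge Z(\alpha)^{1/(1.21+\sqrt\Lambda)^2}.$$
*On a sequence diffuse at $\alpha$, we have $V(\beta)\ge Z(\alpha)^{1/\Lambda-o(1)}$.*

**Proof:** For the first bound take $\tau=1$ and use $H\le M$. For the others use $H\le\ln(nV)$ and $M\le1.21^2\ln(nV)$. Taking $\tau=1$ gives the second bound. Letting $\tau$ tend to zero sufficiently slowly gives the third. □

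By Lemma 1(a), a $2\times2$ sketch attains each of these bounds within a factor of four.

## 4. HOW MUCH A SKETCH CAN OVERESTIMATE

A large estimate is useful only if the itemsets it reports exist. We check this first for a tile and then for a whole sketch.

### 4.1 The Simple Case

THEOREM 2. *Every database satisfies $V(\beta)\le2n^2\beta^{-1}\,2^{K(\beta)}Z(\beta)$.*

**Proof:** Fix a tile and an admissible $k$ with $1\le k\le b$. Draw $k-1$ of its items uniformly with replacement. Let $\Phi$ be the fraction of the tile's transactions that contain all of them. Jensen's inequality gives $E\Phi\ge p^{k-1}$. Hence, for $p<1$,
$$\Pr(\Phi\ge p^k)\ge\frac{p^{k-1}-p^k}{1-p^k}\ge\frac{p^{k-1}}k\ge\frac\beta k.$$
For $p=1$ the probability is one. On this event, the set of drawn items has support at least $\beta$.

The number of sequences of length $k-1$ with a given range $X$ is $(k-1)!$ times the coefficient of $x^{k-1}$ in $(e^x-1)^{|X|}$. This is at most $(k-1)!\,(e-1)^{|X|}$. Therefore
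$$b^{k-1}\beta/k\le(k-1)!\,2^{K(\beta)}Z(\beta),$$
and so $\binom bk\le b\,2^{K(\beta)}Z(\beta)/\beta$. Sum over $k$, adding one for $k=0$. □

Thus the three numbers $a,b,p$ certify a lower bound on $Z(\beta)$. Since $2^{K(\beta)}\le Z(\beta)$, a tile of value $V$ always implies $Z(\beta)\ge\sqrt{\beta V/(2n^2)}$. On a sequence diffuse at both supports we obtain
$$Z(\alpha)^{1/\Lambda-o(1)}\le V(\beta)\le Z(\beta)^{1+o(1)}.$$

### 4.2 The General Case

THEOREM 3. *Let $\eta>0$, $\beta'=\beta-2\eta>0$ and $N\ge n/\eta^2$. Put $Y=\ln\big(2^{K(\beta')+1}Z(\beta')/\eta\big)$. Every sketch with $t$ item groups satisfies*
$$\hat Z_S(\beta)\le1+(n+1)^t\exp\Big(\big(\sqrt Y+\sqrt{2\eta^{-1}\ln n}\,\big)^2\Big).$$

**Proof:** There are at most $(n+1)^t$ types. By Lemma 1(b), it suffices to bound the number of itemsets of one type with $f_S\ge\beta-\eta$.

Put $k=\sum_jk_j$, and put $x_z=k_j/b_j$ for $z\in B_j$. Ignore the items with $x_z=0$, and let $J=\sum_zx_z\ln(1/x_z)$. The number of itemsets of this type is $\prod_j\binom{b_j}{k_j}\le e^{k+J}$.

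Let $\nu_z$ be independent Poisson variables with means $x_z$, and let $R=\{z:\nu_z>0\}$. A transaction $T$ contains $R$ with probability $\exp(-\sum_{z\notin T}x_z)$. By Jensen's inequality, the average of this over $T\in A_i$ is at least
$$\exp\Big(-\sum_jk_j(1-d_{ij})\Big)\ge\prod_jd_{ij}^{k_j}.$$
Thus $Ef(R)\ge\beta-\eta$, and $f(R)\ge\beta'$ with probability at least $\eta$.

The variable $\sum_z\nu_z\ln(1/x_z)$ has mean $J$ and variance at most $J\ln n$. Put $u=\sqrt{2\eta^{-1}\ln n}$. By Chebyshev's inequality, the variable is at least $J-u\sqrt J$ with probability at least $1-\eta/2$. Both events therefore hold with probability at least $\eta/2$.

A vector $\nu$ has probability $e^{-k}\prod_zx_z^{\nu_z}/\nu_z!$. The sum of $\prod_z1/\nu_z!$ over the vectors with $R=X$ is $(e-1)^{|X|}$. Hence
$$\eta/2\le e^{-k-J+u\sqrt J}\,2^{K(\beta')}Z(\beta').$$
This gives $(k+J)-u\sqrt{k+J}\le Y$, and so $\sqrt{k+J}\le\sqrt Y+u$. □

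For fixed $t$ and $\eta$, the bound is $Z(\beta')^{1+o(1)}$ on sequences diffuse at $\beta'$. In this approximate sense the underestimation observed in [10] holds for every partition.

## 5. LIMITS OF SKETCH MATRIX CONSTRUCTION

We now show that the exponent $1/\Lambda$ is optimal, even for very large sketches.

THEOREM 4. *Let $0<\beta\le\alpha<1$ and $0<c<\Lambda$. There are $\delta>0$ and a sequence of databases, diffuse at $\alpha$, with the following property. Every sketch with at most $\exp\exp\big((\ln Z(\alpha))^\delta\big)$ transaction groups, and with any item groups, satisfies*
$$\hat Z_S(\beta)\le Z(\alpha)^{1/c}.$$

The items will be arranged in $L$ layers, and an item will occur only when its prerequisites in the lower layers occur. Frequent itemsets can then be built by making a choice in each layer, with the available choices depending on the earlier ones. We will show that a sketch can record this dependence for very few of the earlier choices.

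### 5.1 A Layered Database

**Constants:** Choose integers $\sigma\ge2$ and $L\ge1$, a rational $v$, and a real $v_0$ such that, with $\rho=1-1/\sigma$,
$$L/\sigma>c,\qquad \ln(1/\beta)<v_0<v,\qquad v(1-\rho^L)<\ln(1/\alpha).\tag{3}$$
To see that this is possible, let $\sigma\to\infty$ with $L/\sigma\to c'\in(c,\Lambda)$. Then $1-\rho^L$ tends to $1-e^{-c'}$, which is less than $1-e^{-\Lambda}=\ln(1/\alpha)/\ln(1/\beta)$. Now take $v$ close to $\ln(1/\beta)$. Put
$$r_j=v\rho^j,\qquad w_j=r_{j-1}-r_j=r_{j-1}/\sigma,\qquad C=1+v/w_L.$$

Let $h\to\infty$ through integers for which all the numbers
$$D_{ji}=h\,w_i/r_{j-1}\qquad(1\le i<j\le L)$$
are integers. Asymptotic notation refers to this limit. It may depend on the constants above, but is uniform in the sketches and sets considered. Define
$$m=h^{4L},\qquad q=\lceil e^h\rceil,\qquad Q_j=q\prod_{i<j}Q_i^{D_{ji}}.$$

**Layers:** Take disjoint sets $I_1,\dots,I_L$ with $|I_j|=mQ_j$. By induction $\ln Q_j=O(h^j)$, so their total size $n_0$ satisfies $\ln n_0=O(h^L)$.

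Each element of $I_j$ receives a list of *prerequisites*, with $D_{ji}$ entries from $I_i$ for every $i<j$. A set is *closed* if it contains the prerequisites of its members. Let $\mathrm{cl}(z)$ be the smallest closed set containing $z$.

Expanding the lists recursively from $z$ gives a tree with at most $\Delta=O(h^{L-1})$ nodes. Call $z$ *proper* if no element appears twice in this tree. The prerequisites of a proper element are proper and have pairwise disjoint closures.

LEMMA 3. *The lists can be chosen so that the following hold.*

*(a) For every $j$ and all sets $W_i\subseteq I_i$ with $|W_i|\le Cm$ $(i<j)$, the number of elements of $I_j$ with all their prerequisites in $\bigcup_{i<j}W_i$ is at most*
$$2mq\prod_{i<j}(|W_i|/m)^{D_{ji}}+mh^{L+1}.$$

*(b) There are at least $e^{(1-o(1))Lmh}$ closed sets of proper elements with at most $m$ elements in each layer.*

**Proof:** Choose all list entries independently and uniformly from their layers. The count in (a) is a binomial variable $B$ with mean $\mu=mq\prod_{i<j}(|W_i|/m)^{D_{ji}}$. Since $Ee^B\le e^{2\mu}$, it exceeds the stated bound with probability at most $e^{-mh^{L+1}}$. There are $e^{O(mh^L)}$ choices of $j$ and the sets. Thus (a) fails with probability at most $e^{-mh^{L+1}/2}$.

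Next consider a set $W$ with exactly $m$ elements in each layer. There are at least $\prod_jQ_j^m$ such sets, and each is closed with probability $\prod_j(q/Q_j)^m$. Given that $W$ is closed, the list entries of its members are independent and uniform in the layers of $W$.

Under this conditioning, reveal the tree of $z\in W$ one node at a time. Until the first repetition, every node is a fresh uniform choice among $m$ elements. So $z$ is improper with probability at most $\Delta^2/m$. By Markov's inequality, $W$ has at most $2L\Delta^2$ improper members with conditional probability at least $1/2$.

Let $Y$ count the sets $W$ that are closed and have at most $2L\Delta^2$ improper members. We have shown that $EY\ge q^{Lm}/2$. Always $Y\le n_0^{Lm}=e^{O(mh^L)}$, so the outcomes violating (a) contribute $o(1)$ to $EY$. Hence some outcome satisfies (a) and has $Y\ge q^{Lm}/4$.

Deleting the improper members of a counted set leaves a closed set. Each resulting set arises at most $(n_0+1)^{2L\Delta^2}=e^{o(m)}$ times. This proves (b). □

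**Transactions:** Fix such lists, and let the item set $I$ consist of the proper elements. Let each item $y\in I_j$ *fail* independently with probability $\kappa(y)=w_j/m$. The resulting transaction contains $z$ exactly when no member of $\mathrm{cl}(z)$ has failed.

All probabilities are rational. We can therefore form a finite database in which each failure pattern occurs in exactly its proportion, and we label each transaction with its pattern. By replication we make $N\ge nh^2$.

Each set in Lemma 3(b) has support at least $\prod_j(1-w_j/m)^m$. This tends to $e^{-v(1-\rho^L)}$, which exceeds $\alpha$ by (3). Hence
$$\ln Z(\alpha)\ge(1-o(1))Lmh.\tag{4}$$
Also $f(X)\le e^{-|X|w_L/m}$, so $K(\alpha)=O(m)$ and the sequence is diffuse at $\alpha$.

Finally, $\ln Z(\alpha)\le K(\alpha)\ln(n+1)=O(h^{5L})$. Take $\delta=1/(18L)$. For large $h$, every sketch allowed in Theorem 4 then has
$$\ln s\le e^{h^{1/3}}.\tag{5}$$
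Fix such a sketch $S$.

### 5.2 What the Transaction Groups Can Record

Choose a transaction uniformly at random. Let $G$ be its group, and let $\xi_y$ be the indicator that $y$ failed. Write $\kappa_G(y)=E(\xi_y\mid G)$. The items about which the groups are informative form the set
$$U=\{y\in I:\ E|\kappa_G(y)-\kappa(y)|>\kappa(y)/h^2\}.$$

LEMMA 4. *$|U|\le m\,e^{O(h^{1/3})}$.*

**Proof:** The $\ell_1$ distance between the law of $G$ given $\xi_y=1$ and the law of $G$ equals $E|\kappa_G(y)-\kappa(y)|/\kappa(y)$. The mutual information of $G$ and $\xi_y$ is at least $\kappa(y)$ times the relative entropy between these laws. For $y\in U$, Pinsker's inequality shows that it is at least $\kappa(y)/(2h^4)$.

The $\xi_y$ are independent, so these mutual informations sum to at most $\ln s$. Thus $|U|\,w_L/m\le2h^4\ln s$, and (5) applies. □

Let $f_G(z)$ be the frequency of item $z$ in group $G$. For a multiset $X$ of items, define
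$$\varphi(X)=E\prod_{z\in X}f_G(z).$$
Sums, products and sizes of multisets always count multiplicity. For a set $X$, the number $\varphi(X)$ is the support that would be predicted if every item formed its own group.

Put $\kappa'(y)=\kappa(y)/\sqrt h$ for $y\in U$, and $\kappa'(y)=\kappa(y)$ otherwise. For $W\subseteq U$ let
$$\kappa(W)=\sum_{y\in W}\kappa(y),\qquad c_W(z)=\sum_{y\in\mathrm{cl}(z)\setminus W}\kappa'(y).$$
Let $\ell=\lceil mh^{2/3}\rceil$.

DEFINITION 3. *A multiset $X$ of size at most $\ell$ is* cheap *if some $W\subseteq U$ satisfies*
$$\kappa(W)+\sum_{z\in X}c_W(z)<v_0.\tag{6}$$

In the true support of an itemset, a shared prerequisite is paid for once. In (6) this is possible only for members of the small set $U$. Every other prerequisite is paid for each time it is used.

LEMMA 5. *For large $h$, every multiset $X$ with $|X|\le\ell$ and $\varphi(X)\ge\beta-2/h$ is cheap.*

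**Proof:** Let $F$ count the entries of $X$ that are missing from the random transaction. Since $x\le e^{x-1}$, we have $\varphi(X)\le Ee^{-E(F\mid G)}$.

Let $\mu(y)$ count the entries $z$ of $X$ with $y\in\mathrm{cl}(z)$, and put
$$F_0=\sum_{y\notin U}\mu(y)\xi_y,\qquad F_1=\sum_{y\in U}\mu(y)\xi_y.$$
The difference $F_0+F_1-F$ is nonnegative. Each entry $z$ contributes to it at most the number of failed pairs in $\mathrm{cl}(z)$. Its expectation is therefore at most $\ell\Delta^2(v/m)^2=o(1)$. As $e^{-x}$ is 1-Lipschitz for $x\ge0$,
$$\varphi(X)\le Ee^{-E(F_0\mid G)-E(F_1\mid G)}+o(1).$$

Put $\theta=EF_0$. The definition of $U$ gives $E|E(F_0\mid G)-\theta|\le\theta/h^2$. Hence $E(F_0\mid G)\ge(1-1/h)\theta$, except with probability at most $1/h$. By Jensen's inequality and the independence of the failures,
$$\begin{aligned}\varphi(X)&\le e^{-(1-1/h)\theta}\,Ee^{-F_1}+o(1)\\&\le\exp\Big(-(1-1/h)\theta-\sum_{y\in U}\kappa(y)\big(1-e^{-\mu(y)}\big)\Big)+o(1).\end{aligned}$$

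Take $W=\{y\in U:\mu(y)\ge\sqrt h\}$. The left side of (6) equals
$$\Gamma=\theta+\sum_{y\in U}\kappa(y)\min\{1,\mu(y)/\sqrt h\}.$$
By concavity, $1-e^{-\mu}\ge(1-e^{-\sqrt h})\min\{1,\mu/\sqrt h\}$. Thus $\beta-2/h\le e^{-(1-o(1))\Gamma}+o(1)$, which gives $\Gamma\le\ln(1/\beta)+o(1)<v_0$. □

### 5.3 Counting the Cheap Multisets

LEMMA 6. *There are at most $e^{(1+o(1))\sigma mh}$ cheap multisets.*

**Proof:** Fix $W\subseteq U$ with $x=\kappa(W)<v_0$. Then $|W|\le(C-1)m$. Put
$$\lambda=\frac{\sigma mh}{v_0-x},\qquad \lambda_j=\frac{\lambda w_j}m=\frac{h\,r_{j-1}}{v_0-x}=\Omega(h),\qquad g(z)=e^{-\lambda c_W(z)}.$$
Let $g_j$ be the sum of $g(z)$ over the items of layer $j$. We prove by induction on $j$ that
$$g_j\le|W\cap I_j|+o(m).\tag{7}$$

The items in $W$ contribute at most $|W\cap I_j|$. Those in $U\setminus W$ contribute at most $|U|e^{-\lambda_j/\sqrt h}$, which is $o(m)$ by Lemma 4. Every remaining item $z$ is proper and lies outside $U$, so
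$$g(z)=e^{-\lambda_j}\prod_{y\text{ a prerequisite of }z}g(y).$$

Form a random set $R$ by including each item $y$ of the lower layers independently with probability $g(y)$. The remaining contribution is then at most $e^{-\lambda_j}$ times the expected number of elements of $I_j$ with all their prerequisites in $R$.

By the induction hypothesis and Bernstein's inequality,
$$|R\cap I_i|\le g_i+m/h\le|W\cap I_i|+o(m)\le Cm\qquad\text{for all }i<j,$$
except with probability $e^{-\Omega(m/h^2)}=o(1/n_0)$. Suppose these inequalities hold. Using $u\le e^{u-1}$ and $\sum_{i<j}w_i=v-r_{j-1}$, we get
$$\prod_{i<j}\Big(\frac{|R\cap I_i|}m\Big)^{D_{ji}}\le\exp\Big(\frac h{r_{j-1}}\sum_{i<j}w_i\Big(\frac{|R\cap I_i|}m-1\Big)\Big)\le\exp\Big(h\Big[1-\frac{v-x}{r_{j-1}}+o(1)\Big]\Big).$$
By Lemma 3(a) and $q\le2e^h$, the remaining contribution is at most
$$4m\exp\Big(h\Big[2-\frac{v-x}{r_{j-1}}-\frac{r_{j-1}}{v_0-x}+o(1)\Big]\Big)+e^{-\lambda_j}\big(mh^{L+1}+1\big).$$
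Since
$$\frac{v_0-x}{r_{j-1}}+\frac{r_{j-1}}{v_0-x}\ge2\qquad\text{and}\qquad r_{j-1}\le v,$$
the bracket is at most $-(v-v_0)/v+o(1)$. Both terms are therefore $o(m)$. This proves (7), including the case $j=1$, in which the products are empty.

It follows that $\sum_zg(z)=O(m)$. Give a multiset $X$ the weight $\prod_{z\in X}(g(z)/2)$. The total weight of all multisets is $\prod_z(1-g(z)/2)^{-1}=e^{O(m)}$. A multiset of size at most $\ell$ that satisfies (6) with this $W$ has weight at least $2^{-\ell}e^{-\sigma mh}$. There are thus at most $e^{\sigma mh+\ell+O(m)}$ of them.

By Lemma 4, the number of subsets of $U$ of size at most $Cm$ is $e^{O(mh^{1/3})}$. Summing over $W$ proves the lemma. □

### 5.4 Arbitrary Item Groups

LEMMA 7. *For large $h$, $Z_S(\beta-1/h)$ is at most $h$ times the number of cheap multisets.*

**Proof:** Consider a type $(k_1,\dots,k_t)$ of total size at most $\ell$ with $f_S\ge\beta-1/h$. Form a multiset $X$ by drawing $k_j$ items from each $B_j$, uniformly with replacement. The density $d_{Gj}$ is the average of $f_G(z)$ over $z\in B_j$, so the expectation of $\varphi(X)$ equals $f_S$. Since $\varphi\le1$, Lemma 5 shows that $X$ is cheap with probability at least $1/h$.

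We claim that the size cannot equal $\ell$. Each distinct item of a multiset contributes at least $w_L/(m\sqrt h)$ to the left side of (6). A cheap multiset therefore has $O(m\sqrt h)=o(\ell)$ distinct items. For a type of size $\ell$, however, the expected number of distinct items drawn is at least
$$\sum_jb_j\big(1-e^{-k_j/b_j}\big)\ge\ell/2.$$
By McDiarmid's inequality, the number is below $\ell/4$ with probability at most $e^{-\ell/8}<1/h$. This proves the claim. Since $f_S$ does not decrease on passing to subsets, no larger type has $f_S\ge\beta-1/h$ either.

For each remaining type, any particular multiset is drawn with probability at most
$$\prod_j\frac{k_j!}{b_j^{k_j}}\le\prod_j\binom{b_j}{k_j}^{-1}.$$
Hence at least $h^{-1}\prod_j\binom{b_j}{k_j}$ cheap multisets have this type. Sum over the types. □

**Proof of Theorem 4:** Lemma 1(b) with $\eta=1/h$, followed by Lemmas 7 and 6, gives $\ln\hat Z_S(\beta)\le(1+o(1))\sigma mh$. Compare this with (4) and use $L/\sigma>c$. □

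### 5.5 The Optimal Exponent

COROLLARY 2. *Let $0<\beta\le\alpha<1$. Let $\hat Z^*(\beta)$ be the largest estimate given by a sketch with at most $2\times2$ blocks. Then*
$$\inf\ \liminf\ \frac{\ln\hat Z^*(\beta)}{\ln Z(\alpha)}=\frac1\Lambda,$$
*where the infimum is over all sequences diffuse at $\alpha$. The same holds if $\hat Z^*$ is maximized over all sketches with at most $Z(\alpha)^a$ transaction groups, for any fixed $a\ge1$.*

*In either case, $\hat Z^*(\beta)\ge Z(\alpha)^{1-o(1)}$ holds on every diffuse sequence if and only if $\beta\le\alpha^{e/(e-1)}$.*

**Proof:** For $\beta<\alpha$, the lower bound follows from Corollary 1 and Lemma 1(a). For $\beta=\alpha$, it follows from $\hat Z_S\ge1$. The upper bound follows from Theorem 4 by letting $c\to\Lambda$. Finally, $\Lambda\le1$ is equivalent to $\beta\le\alpha^{e/(e-1)}$. □

| Support $\beta$ used by the sketch | $\alpha$ | $\alpha^{1.01}$ | $\alpha^{1.1}$ | $\alpha^{1.25}$ | $\alpha^{e/(e-1)}$ |
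|---|---|---|---|---|---|
| Optimal exponent $1/\Lambda$ | 0 | 0.217 | 0.417 | 0.621 | 1 |

Over all databases, allowing a factor $4n$, the optimal exponent lies between $1/(1.21+\sqrt\Lambda)^2$ and $1/\Lambda$. For $\beta=\alpha^{1+\epsilon}$ and $\epsilon\to0$, both bounds are asymptotic to $1/\ln(1/\epsilon)$.

## 6. RELATED WORK

The estimator is due to Jin et al. [10], who analyze it under independence within blocks and test it experimentally. He and Shapiro [8] report a similar underestimation for mixtures of independence models. Other estimators use Markov chains [2], consistent subset sampling [13], or random paths in the search tree [16]. The space lower bounds of [4, 14] concern sketches that report the support of individual itemsets. We know of no earlier result that determines the worst-case accuracy of a block-density synopsis for the count.

Tiles and dense itemsets have been studied as patterns in their own right [5, 17]. The Jensen step in Theorem 2 is the counting argument of Kővári, Sós and Turán [12], by which a dense rectangle contains many complete ones. Theorem 1 is a converse, valid for arbitrary binary matrices.

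The encoding by ranks comes from the container method [11, 15]. Sapozhenko [18] used containers to count sets with small neighborhoods in bipartite graphs, under degree and expansion hypotheses. Theorem 1 instead bounds the count through the best tile. Approximation by product distributions is also the subject of mean-field theory, where bounds such as those of [9] control an additive error in the logarithm of a partition function. The distribution in Section 5 is an instance of a conjunctive Bayesian network [1].

## 7. CONCLUSIONS AND FUTURE WORK

After a small reduction of the support, one dense tile accounts for a fixed power of the number of frequent itemsets. On diffuse databases we have found the exact power. Much larger sketches cannot improve it in the worst case, although they may do so on particular datasets.

These results concern the existence of a good sketch, and they do not give an efficient algorithm for finding it. The databases of Section 5 are also far larger than those met in practice. Lemma 2 does restrict the search, since it only uses tiles formed by the transactions containing a frequent itemset and some of the most frequent candidate items among them. It would be useful to test tile value as an objective for bi-clustering. Two theoretical questions remain: the exact exponent without diffuseness, and the rate at which the exponent at $\beta=\alpha$ tends to zero as $n$ grows.
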